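# The Secret Randomness Needed for *m*-Confidential Data Publishing

Claude

*Autonomous unpublished manuscript*

Randomization is a standard defense against an adversary who knows the anonymization algorithm, but it may fail once the coins are known. In this article, we determine how many coins must stay secret. We assume a fixed external table and equally likely candidate tables, each with between 1 and $s$ sensitive tuples. We show that every $m$-confidential algorithm can be reimplemented with public coins and only $\log\log m+\log\log 2s+O_\varepsilon(1)$ secret bits. The output distribution on every table is unchanged, and the credibility is at most $(1+\varepsilon)/m$ for every value of the public coins. For fixed $0<\varepsilon<1$, this number of bits is optimal in the worst case up to an additive constant. We extend the result to a tight trade-off among the secret randomness, the credibility (from $2/m$ to $1/\sqrt m$), and the ambiguity that a release leaves about the whole table. For large $s$, there are instances where every deterministic algorithm of comparable information loss discloses a sensitive value with certainty. In contrast, once $s$ exceeds an absolute constant, Anatomy needs no secret bit to reach credibility $(1+m^{-s/10})/m$. Our reimplementations are existence results, and we do not claim that they are efficient.

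Additional Key Words and Phrases: Privacy preservation, data publishing, minimality attack, $m$-confidentiality, public coins, discrepancy

## 1. INTRODUCTION

A published table can look safe and still betray an individual, because the choice of that table depended on the sensitive values. Wong et al. [2009] exposed this problem with the minimality attack. They proposed *$m$-confidentiality*, which requires that the adversary's belief in any link between an individual and a sensitive value, called the *credibility*, be at most $1/m$. They also remarked that deterministic algorithms are open to the attack, while probabilistic algorithms such as Anatomy [Xiao and Tao 2006] escape it.

This remark treats randomness as a resource that buys privacy, and we ask how much of it is needed. The relevant resource is *secret* randomness. Coins that the adversary may see cost nothing to protect. They also allow an auditor who holds the data to confirm that the announced algorithm was run.

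### 1.1 Known-Coin Attack

Suppose exactly one of four individuals $o_1,\dots,o_4$ has HIV. The publisher picks a uniformly random partner for this individual and generalizes the two tuples together. Every pair arises equally often from each of its members, so the algorithm is 2-confidential. Table I gives two ways to implement it with a three-sided die.

**Table I. The Partner Chosen by Two Implementations of One Algorithm**

| HIV tuple | (a) roll 1 | (a) roll 2 | (a) roll 3 | (b) roll 1 | (b) roll 2 | (b) roll 3 |
|---|---|---|---|---|---|---|
| $o_1$ | $o_2$ | $o_3$ | $o_4$ | $o_2$ | $o_3$ | $o_4$ |
| $o_2$ | $o_3$ | $o_4$ | $o_1$ | $o_1$ | $o_4$ | $o_3$ |
| $o_3$ | $o_4$ | $o_1$ | $o_2$ | $o_4$ | $o_1$ | $o_2$ |
| $o_4$ | $o_1$ | $o_2$ | $o_3$ | $o_3$ | $o_2$ | $o_1$ |

Under (a), an adversary who sees the pair $\{o_1,o_2\}$ and learns that the roll was 1 knows that $o_1$ has HIV. Under (b), the credibility is $1/2$ whichever roll is announced.

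*Observation 1.* Two implementations with the same output distribution can differ completely in how much they rely on secret coins.

Now let there be three individuals. A deterministic rule sends three tables to pairs, and each pair can come from at most two tables. Some pair therefore comes from exactly one table, which it reveals.

*Observation 2.* For some algorithms, every implementation must hide some coins.

### 1.2 Contributions

Say that an algorithm has *ambiguity* $h$ if no release gives any single candidate table a posterior probability above $1/h$. Every $m$-confidential algorithm has ambiguity $m$. For $h\ge m$ and $c\ge2$, put

$$\rho(m,h,s,c)=\frac{m\ln h}{h}\cdot\frac{\ln(cs)}{c\ln c}.$$

All results are in the model of Section 3.

First, we show that every $m$-confidential algorithm is *exactly* a mixture of algorithms that have credibility at most $(1+\varepsilon)/m$ and use a secret seed with $O_\varepsilon(\log m\cdot\log 2s)$ possible values (Theorem 2). The number of tuples, attributes and possible releases does not enter the bound.

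Second, we determine the trade-off. For $2\le c\le\max\{2,\sqrt m\}$, keeping the credibility below $c/m$ takes $\Theta(\max\{1,\rho\})$ seed values in the worst case (Corollary 1). The lower bound uses full-domain recoding with specially built taxonomies. It holds against every such recoding algorithm whose information loss is always within a prescribed constant factor of the original (Theorem 1).

Third, we find the price of determinism. For large $m$ and $\ln s\le m^{1/3}$, giving up secret coins raises the credibility by a worst-case factor of
$$\Theta\Big(\ln m\cdot\Big(1+\frac{\ln s}{\ln\ln(ms)}\Big)\Big)$$
(Corollary 2). For much larger $s$, it can cause certain disclosure.

Fourth, we show that Anatomy is far from this worst case. When $s$ is at least an absolute constant, it is a mixture of deterministic algorithms whose credibility exceeds $1/m$ by an amount exponentially small in $s$ (Theorem 4). For a closely related grouping rule, the excess can be removed if and only if $m$ divides a binomial coefficient (Theorem 5).

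Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives the attack and Section 5 the defense. Section 6 concludes. The proofs are in the Appendix.

## 2. RELATED WORK

Adversaries who know the algorithm were studied by Zhang et al. [2007] and Wong et al. [2009]. Xiao et al. [2010] give three algorithms that withstand them: the deterministic Tailor and the randomized Ace and Hybrid. Cormode et al. [2010] identify classes of algorithms for which the minimality attack gains nothing or only a constant factor. Thus determinism alone does not imply a breach. These works analyze particular algorithms or classes. To our knowledge, none asks whether an arbitrary safe algorithm can be matched with fewer secret coins.

The closest general results replace private coins by public ones in information theory [Harsha et al. 2010; Braverman and Garg 2014]. Li and El Gamal [2018] show that any output $Y$ can be written as a function of the input $X$ and independent coins $Z$, with $I(X;Z\mid Y)\le\log(I(X;Y)+1)+4$. This bounds the extra leakage on average, and the bound grows with the information released. It does not bound the credibility of every individual in every release, as $m$-confidentiality demands.

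Canonne et al. [2025] began the study of the randomness complexity of differential privacy, showing that $d$ counting queries can be answered with $O(\log d)$ random bits in expectation. See also Ghentiyala [2025], Ghentiyala et al. [2026], and Kalinin and Pagh [2026], who separate public from private bits. That work designs mechanisms for numerical queries under a different privacy notion. The idea that uncertainty in the data can stand in for a secret key comes from entropic security [Russell and Wang 2002; Dodis and Smith 2005].

Our rounding tools are adaptations of known ones. Lemma 6 is the discrepancy bound of Harvey [2015], with his proof adjusted to drop the assumption that the row bound exceeds the column bound. Digit-by-digit rounding is due to Lovász et al. [1986], and its unbiased, sum-preserving form appears in Doerr [2006]. Bollobás et al. [2013] combine repeated halving with the local lemma. The use of duality to obtain a convex decomposition follows Carr and Vempala [2002]. Our lower bound includes a standard integrality gap for set cover as one component.

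## 3. PROBLEM DEFINITION

A *link* is a statement that a given individual has a value in a given sensitive value set. We take these sets to be disjoint, so each sensitive tuple makes one link true. Throughout, $m\ge2$ is an integer, $[R]=\{1,\dots,R\}$, and $\log$ is to base 2.

*Assumption 1.* The external table is fixed and known to both parties. The adversary regards the tables in a known finite set $X$ as equally likely. Each has at least one and at most $s$ sensitive tuples.

The main example is the set of all assignments of a given multiset of values to $n$ individuals.

An *algorithm* $A$ publishes a release $y$, from a finite set, with probability $A(y\mid x)$ on the table $x\in X$. Let $W_y=\sum_xA(y\mid x)$. We consider only releases with $W_y>0$.

*Assumption 2.* The adversary knows the algorithm in full and has unlimited computing power.

As in Xiao et al. [2010], this is more knowledge than the minimality principle alone.

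*Definition 1 (Credibility and Ambiguity).* The credibility of a link $\ell$ given $y$ is
$$\frac1{W_y}\sum_{x:\ \ell\text{ true in }x}A(y\mid x).$$
The credibility of $A$ is the maximum over $\ell$ and $y$. We call $A$ *$m$-confidential* if this is at most $1/m$. We say $A$ has *ambiguity* $h$ if $A(y\mid x)\le W_y/h$ for all $x,y$.

Every table makes some link true, so $m$-confidentiality implies ambiguity $m$. We therefore take $h\ge m$ for $m$-confidential algorithms.

*Definition 2 (Seeds and Mixtures).* An *$R$-seed algorithm* is a function $B(x,r)$, where the secret seed $r$ is uniform in $[R]$. We say that $A$ is a *mixture* of $B_1,\dots,B_N$ if there is a probability vector $\pi$ such that $A(y\mid x)=\sum_i\pi_iB_i(y\mid x)$ for all $x,y$.

An algorithm with $b$ fair secret bits has $R=2^b$, and a deterministic one has $R=1$. To run a mixture, the publisher draws $i$ from $\pi$ in public and runs $B_i$. The adversary then faces $B_i$. The data recipient sees the same distribution as under $A$, so every measure of utility is preserved.

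*Definition 3 (Problem).* Find $R^*(m,h,s,c)$, the least $R$ such that every $m$-confidential algorithm of ambiguity $h$, on every $X$ as in Assumption 1, is a mixture of $R$-seed algorithms of credibility below $c/m$.

## 4. KNOWN COINS: SOURCE OF ATTACK

### 4.1 An Example

Table II lists six candidate tables. Suppose the last column gives the only acceptable releases for each.

**Table II. Two Anchors and Four Fillers**

| Table | Individuals with HIV | Release |
|---|---|---|
| anchor 1 | $p_1,p_2,p_3$ | $y_1$ |
| anchor 2 | $p_4,p_5,p_6$ | $y_2$ |
| filler 1 | $o_{12},o_{13},o_{14}$ | $y_1$ or $y_2$ |
| filler 2 | $o_{12},o_{23},o_{24}$ | $y_1$ or $y_2$ |
| filler 3 | $o_{13},o_{23},o_{34}$ | $y_1$ or $y_2$ |
| filler 4 | $o_{14},o_{24},o_{34}$ | $y_1$ or $y_2$ |

If each filler picks its release by a fair secret coin, then $W_{y_1}=W_{y_2}=3$ and the credibility is $1/3$. A deterministic algorithm sends at most two fillers to one of the releases. With zero, one or two fillers, that release has credibility $1$, $1/2$ or $2/3$.

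Two effects are at work. The anchors force many releases into use, so some release comes from few tables. The fillers ensure that a few tables always have a sensitive individual in common.

### 4.2 General Construction

We now amplify both effects and enforce the acceptable releases through information loss.

A *menu instance* has $n$ individuals with distinct values of one QID attribute. The set $X$ consists of all ways to give HIV to $s$ of them, and the rest share one nonsensitive value. The attribute has one taxonomy for each set $G$ in a family of sets of individuals. This taxonomy has a root and one further inner node, which covers $G$.

The publisher uses full-domain recoding, choosing one taxonomy and one level. It may thus generalize nothing, generalize the members of one set $G$ to their inner node, or generalize everyone to the root. Under Definition 7 of Wong et al. [2009], the information losses are
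$$0,\qquad \frac{|G|(|G|-1)}{n(n-1)},\qquad 1.$$
We call $B$ *$\alpha$-competitive* with $A$ if it uses this recoding and, on every table and for every seed, loses at most $\alpha$ times the largest loss of $A$ on that table.

**LEMMA 1.** *Let $h\ge m$ and $\alpha\ge1$. Let $q,b,u,k,t$ be positive integers with*
$$qb\ge m,\qquad um\ge h,\qquad \binom{2k}{k}\le2qu,$$
*and with $t=1$ or $(2eb)^t\le s$. There is a menu instance with an $m$-confidential algorithm $A$ of ambiguity $h$ such that, whenever*
$$2Ru(2b+1)\le t(k+1),\tag{1}$$
*every $R$-seed algorithm that is $\alpha$-competitive with $A$ has credibility at least $1/q$.*

### 4.3 Attack Conditions

**THEOREM 1.** *Let $h\ge m$, $s\ge1$ and $\alpha\ge1$.*

*(a) If $2\le c\le\max\{2,\sqrt m\}$ and $R\le\rho(m,h,s,c)/1440$, there is a menu instance with an $m$-confidential algorithm of ambiguity $h$ such that every $\alpha$-competitive $R$-seed algorithm has credibility at least $c/m$.*

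*(b) If $s\ge(2em)^{(2m+1)R}$, there is a menu instance with an $m$-confidential algorithm such that every $\alpha$-competitive $R$-seed algorithm has credibility 1.*

Part (b) shows that no fixed number of secret bits serves all instances, even for $m=2$.

## 5. ALGORITHM

The defense undoes the two effects in turn. Public coins first open a sparse collection of releases that still serves every table evenly. The seeds of each table are then spread over the open releases so that no link is overrepresented. Both steps use the following lemma.

**LEMMA 2.** *There is an absolute constant $C_0$ with the following property. Let $M$ be a finite matrix with entries in $[0,1]$ and column sums at most $\Delta$, where $\Delta\ge2$. Let $p\ge0$ be a vector whose coordinates are partitioned into blocks with integer sums. Suppose $0<\delta\le1/2$, every entry of $Mp$ is at most $\Lambda$, and*
$$\Lambda\ge C_0\delta^{-2}\ln(\Delta/\delta).$$
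*Then there is a random nonnegative integer vector $z$ with $\mathbb Ez=p$ that always has the same block sums as $p$ and satisfies $\|M(z-p)\|_\infty\le\delta\Lambda$.*

The input to Algorithm 1 is an algorithm $A'$ with credibility at most $1/m'$ and ambiguity $h'$, where $m',h'\ge1$ are real. It also takes $R$ and $0<\delta\le1/20$. Set
$$K=C_0\delta^{-2}\ln(2h'/\delta),\qquad \Lambda=\frac{Rh'}{(1-\delta)Km'},\qquad M_{xy}=\frac{h'A'(y\mid x)}{W'_y},$$
where $W'_y=\sum_xA'(y\mid x)$.

**Algorithm 1 – CELLS**

1. Round the vector $(KW'_y/h')_y$ to integers $z_y$, using Lemma 2 with the matrix $M$. Open $z_y$ *cells* labeled $y$. Let $d_x=\sum_yM_{xy}z_y$.
2. For each table $x$ and each cell $Z$ labeled $y$, let $p_{xZ}=RM_{xy}/d_x$. Round these numbers by Lemma 2, preserving the sum $R$ for each table. Control the size of each cell and the count of each link in it. Assign the resulting number of seeds of $x$ to $Z$.
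3. Return the algorithm $B$ for which $B(x,r)$ is the label of the cell containing $(x,r)$.

CELLS never reads the true table, and all of its coins are public.

### 5.1 Analysis

**LEMMA 3.** *Suppose $\Lambda\ge C_0\delta^{-2}\ln(2s/\delta)$. In every run of CELLS, each cell holds between $(1-3\delta)m'\Lambda$ and $(1+\delta)m'\Lambda$ pairs $(x,r)$, and each link is true in at most $(1+\delta)\Lambda$ of them. Moreover, for all $x,y$,*
$$|\mathbb E\,B(y\mid x)-A'(y\mid x)|\le2\delta A'(y\mid x).$$

CELLS reproduces its input only approximately. The error can be removed because CELLS also works for all nearby inputs.

**LEMMA 4.** *Let $\mathcal B$ be a finite set of algorithms and $0<\delta\le1/20$. Suppose that for every algorithm $A'$ with $|A'-A|\le4\delta A$ entrywise, some mixture $\bar B$ of members of $\mathcal B$ satisfies $|\bar B-A'|\le2\delta A'$ entrywise. Then $A$ is a mixture of members of $\mathcal B$.*

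**THEOREM 2.** *There is an absolute constant $C_1$ such that the following holds. Let $A$ be $m$-confidential with ambiguity $h$, let $0<\varepsilon\le1$, and let $R$ be an integer with*
$$R\ge C_1\varepsilon^{-4}\,\frac mh\,\ln\frac{2h}{\varepsilon}\,\ln\frac{2s}{\varepsilon}.$$
*Then $A$ is a mixture of $R$-seed algorithms of credibility at most $(1+\varepsilon)/m$.*

Taking $h=m$ shows that $\log\log m+\log\log2s+O(\log(2/\varepsilon))$ secret bits always suffice. Theorem 1(a) with $h=m$ and $c=2$ shows that $\log\log m+\log\log2s-O(1)$ bits can be necessary.

Fewer seeds suffice if a larger credibility is tolerated.

**THEOREM 3.** *There is an absolute constant $C_2$ such that the following holds. Let $A$ be $m$-confidential with ambiguity $h$, let $2\le c\le\max\{2,\sqrt m\}$, and let $R\ge C_2\,\rho(m,h,s,c)$ be an integer. Then $A$ is a mixture of $R$-seed algorithms of credibility below $c/m$.*

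**COROLLARY 1.** *For $h\ge m$, $s\ge1$ and $2\le c\le\max\{2,\sqrt m\}$,*
$$R^*(m,h,s,c)=\Theta\big(\max\{1,\rho(m,h,s,c)\}\big),$$
*with absolute constants.*

At $c=2$, the requirement is that $R\cdot h/\ln h$ be at least of order $m\ln 2s$. Up to the factor $\ln h$, ambiguity left in the data can thus replace secret randomness one for one.

### 5.2 Deterministic Algorithms

**COROLLARY 2.** *Let $m$ be sufficiently large, $\ln s\le m^{1/3}$, and*
$$c^*=\ln m\cdot\Big(1+\frac{\ln s}{\ln\ln(ms)}\Big).$$
*Every $m$-confidential algorithm is a mixture of deterministic algorithms of credibility $O(c^*/m)$. For some $m$-confidential algorithm, every member of any such mixture has credibility $\Omega(c^*/m)$.*

For example, the factor is $\Theta(\log m)$ when $s=1$, and $\Theta(\log^2m/\log\log m)$ when $s=m$.

### 5.3 Bucketization

Let $X$ be the set of all assignments to $n$ individuals of a fixed multiset containing exactly $s$ sensitive values. Suppose that $A$ publishes a partition into groups and the multiset of values in each group. Call $A$ *shuffle-invariant* if $A(y\mid x)$ is the same for all tables $x$ consistent with $y$.

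Anatomy is shuffle-invariant when it draws tuples uniformly from its buckets and breaks ties without looking at the individuals. Indeed, it then chooses the multisets from the histogram alone and fills them uniformly at random.

**THEOREM 4.** *There is an absolute constant $s_0$ such that the following holds for $s\ge s_0$. If $A$ is shuffle-invariant and publishes only $m$-diverse groups, then $A$ is a mixture of deterministic algorithms of credibility at most $(1+m^{-s/10})/m$.*

Apply this with $m+1$ in place of $m$, taking $s_0\ge10$. Some member of the mixture has average loss over $X$ no greater than that of $A$. Hence there is a deterministic $m$-confidential algorithm whose average loss is at most that of $(m+1)$-diverse Anatomy.

Some slack in the credibility is unavoidable. Suppose $s$ of $n\ge ms$ individuals have HIV and the others share one nonsensitive value. Let PAD group each HIV tuple with $m-1$ nonsensitive tuples, uniformly among all disjoint choices, and leave the remaining tuples as singletons. PAD is shuffle-invariant and $m$-confidential.

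**THEOREM 5.** *PAD is a mixture of deterministic $m$-confidential algorithms if and only if $m$ divides $\binom ns$.*

If $m=2$ and $n+1$ is a power of two, every $\binom ns$ is odd. Theorem 2 therefore fails at $\varepsilon=0$ in the sense that no amount of ambiguity guarantees an exact deterministic implementation.

## 6. CONCLUSION

Secret coins can be indispensable against an adversary who knows the algorithm, but few are needed. For a fixed relative slack in credibility, their number is doubly logarithmic in $m$ and $s$. It falls to zero when releases leave enough ambiguity, as those of Anatomy do for large $s$.

The results have three limits. CELLS operates on the full matrix of the algorithm, which is usually exponentially large, and our constants are large. The mixture depends on the external table. Finally, we use the uniform prior, whose shortcomings are discussed by Kifer [2009]. Efficient reimplementations of specific algorithms, and the corresponding bounds for other priors, remain open.

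---

# Appendix

## A. UNBIASED ROUNDING WITH BOUNDED ERROR

We use the Lovász local lemma in the following form.

**LEMMA 5.** *Consider finitely many events, where event $E$ depends on $n_E\ge1$ of a collection of independent variables. Let $0<\beta\le1$. Suppose there are weights $w_E>0$ such that $\Pr[E]\le w_Ee^{-\beta n_E}$, and the weights of the events depending on any one variable sum to at most $\beta/2$. Then with positive probability no event occurs.*

PROOF. All weights are at most $1/2$, so $1-w_F\ge e^{-2w_F}$. The product of $1-w_F$ over the events $F$ sharing a variable with $E$ is thus at least $e^{-\beta n_E}$. This is the hypothesis of the general local lemma [Alon and Spencer 2000, Lemma 5.1.1]. □

We also use $\sum_{a\ge0}2^{-a/2}\sqrt{a+3}<8$, which follows from Jensen's inequality.

**LEMMA 6** (after Harvey [2015]). *Let $V$ be a finite matrix with entries in $[-1,1]$, row $\ell_1$-norms at most $D$ and column $\ell_1$-norms at most $\Delta$, where $D,\Delta\ge2$. Some sign vector $\sigma$ satisfies $\|V\sigma\|_\infty\le20\sqrt{D\ln(D\Delta)}$.*

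PROOF. Choose the signs independently and uniformly. For a row $i$ and an integer $a\ge0$, let
$$J_{ia}=\{j:2^{-a-1}<|V_{ij}|\le2^{-a}\},\qquad n_{ia}=|J_{ia}|.$$
Then $\sum_a2^{-a}n_{ia}\le2D$. Put $w_a=4^{-a}/(8D\Delta)$. For nonempty $J_{ia}$, let $E_{ia}$ be the event that $|\sum_{j\in J_{ia}}V_{ij}\sigma_j|$ exceeds
$$\tau_{ia}=2^{-a}\sqrt{2n_{ia}\big(n_{ia}/D+\ln(2/w_a)\big)}.$$
Hoeffding's inequality gives $\Pr[E_{ia}]\le w_ae^{-n_{ia}/D}$.

For each $a$, a column belongs to at most $2^{a+1}\Delta$ of the sets $J_{ia}$. Its events therefore have total weight at most $\sum_a2^{a+1}\Delta w_a=1/(2D)$. By Lemma 5 with $\beta=1/D$, some $\sigma$ avoids all the events.

Since $n_{ia}\le2^{a+1}D$ and $2/w_a\le(D\Delta)^{a+3}$,
$$\tau_{ia}\le2^{-a}n_{ia}\sqrt{2/D}+2\cdot2^{-a/2}\sqrt{(a+3)D\ln(D\Delta)}.$$
The sum over $a$ is at most $2\sqrt{2D}+16\sqrt{D\ln(D\Delta)}$, which proves the claim. □

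PROOF OF LEMMA 2. We first round to a fine grid. Within a block, let $P_j$ be the partial sums of $p$, and let $U$ be uniform in $[0,1)$. Replace $p_j$ by
$$2^{-a_0}\big(\lfloor2^{a_0}P_j+U\rfloor-\lfloor2^{a_0}P_{j-1}+U\rfloor\big).$$
This preserves nonnegativity, expectations and block sums. For large $a_0$, it changes each entry of $Mp$ by at most $\delta\Lambda/2$.

Now take $a=a_0,a_0-1,\dots,1$. Suppose the current vector $\tilde p$ consists of nonnegative multiples of $2^{-a}$, and the entries of $M\tilde p$ are at most $2\Lambda$. Each block has an even number of coordinates that are odd multiples of $2^{-a}$. Pair them within blocks.

For each pair $(j,j')$, form the difference of columns $j$ and $j'$ of $M$. The resulting matrix has entries in $[-1,1]$ and column norms at most $2\Delta$. Its row norms are at most $2^{a+1}\Lambda$, because each paired coordinate is at least $2^{-a}$.

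Take the signs given by Lemma 6 and multiply all of them by one fair random sign. For a pair with sign $\sigma$, add $\sigma2^{-a}$ to coordinate $j$ and subtract it from coordinate $j'$. All coordinates become nonnegative multiples of $2^{-a+1}$. Expectations and block sums are preserved. Each entry of $M\tilde p$ changes by at most
$$20\cdot2^{-a}\sqrt{2^{a+1}\Lambda\ln(2^{a+2}\Lambda\Delta)}\le20\sqrt2\cdot2^{-a/2}\sqrt{(a+3)\Lambda\ln(\Lambda\Delta)}.$$

These changes total less than $230\sqrt{\Lambda\ln(\Lambda\Delta)}$. The ratio $\Lambda/\ln(\Lambda\Delta)$ increases with $\Lambda$ in our range. At $\Lambda=C_0\delta^{-2}\ln(\Delta/\delta)$, it is at least $\delta^{-2}C_0/(\ln C_0+3)$. For $C_0=10^7$ this exceeds $(460/\delta)^2$, so the total change is at most $\delta\Lambda/2$.

The accumulated error thus never exceeds $\delta\Lambda$. This also maintains the assumed bound $2\Lambda$ at every step. □

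## B. PROOF OF LEMMAS/THEOREMS

PROOF OF LEMMA 1. We identify a table with its set of $s$ sensitive individuals.

*Special tables.* There are $q$ colors and $2kt$ labels $(j,a)\in[t]\times[2k]$. For each color $i\in[q]$ and each $v\in[u]$, choose a $k$-subset $S_{iv}$ of $[2k]$. Since $\binom{2k}k\le2qu$, we can arrange that every $k$-subset is some $S_{iv}$ or its complement. We create two kinds of *special* table.

- *Anchors.* For each $j,i,v$, there are two anchors of color $i$. One is allowed the labels in $\{j\}\times S_{iv}$, and the other those in $\{j\}\times([2k]\setminus S_{iv})$.
- *Fillers.* For each color and each *mark* in $[2bt]$, there are $2u$ fillers. They are allowed all labels.

There are $2tqu(2b+1)$ special tables in total.

If $t\ge2$, create a *shared* individual $(i,U)$ for every color $i$ and every $t$-subset $U$ of marks. It is sensitive in all anchors of color $i$, and in the fillers of color $i$ whose mark lies in $U$. If $t=1$, create no shared individuals.

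For $t\ge2$, a table has at most $\binom{2bt}t<(2eb)^t\le s$ shared individuals. In both cases we can therefore complete each special table to size $s$ with at least one *private* individual, who belongs to no other special table.

Call the individuals created so far the *core*, and add further individuals until $n$ is large. All nonspecial $s$-sets are called *ordinary* tables.

*The menu.* Let $g=2s\lceil h\rceil$. The *small* sets of the menu are all $g$-sets that contain no special table. For each label $y$, the menu also has a *medium* set $G_y$. It is the union of the special tables allowed $y$, padded with noncore individuals to size $\lfloor\sqrt n\rfloor$, with a different padding for each label. Because of the private individuals, a special table lies in $G_y$ exactly when it is allowed $y$.

*The algorithm $A$.* On a special table, $A$ generalizes $G_y$ for a uniformly random allowed label $y$. On an ordinary table, it generalizes a uniformly random small set containing the table.

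Adding noncore individuals to an ordinary table never creates a special subset. For large $n$, the number of small sets containing an ordinary table is therefore between $\frac12\binom{n-s}{g-s}$ and $\binom{n-s}{g-s}$. Given a small release, each table then has posterior at most $2/\binom gs\le2s/g\le1/h$. Each link has credibility at most $2s/g\le1/m$.

Now consider a label $y$. For each color, it receives weight $1/k$ from each of $u$ anchors and weight $1/(2kt)$ from each of $4ubt$ fillers. Hence
$$W_y=qu(2b+1)/k.$$
Each table, and so each private individual, has posterior at most $1/(qu(2b+1))\le1/h$. A shared individual has weight $u/k+2ut/(2kt)=2u/k$, and so has credibility $2/(q(2b+1))\le1/m$. Thus $A$ is $m$-confidential with ambiguity $h$.

*The attack.* Small sets, medium sets and the root have losses $\Theta(n^{-2})$, $\Theta(n^{-1})$ and $1$. Take $n$ large in terms of $\alpha$ and the other parameters. An $\alpha$-competitive $B$ then never uses the root, and never uses a medium set on an ordinary table.

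If $B$ ever leaves a sensitive tuple ungeneralized, its credibility is 1 and we are done. Otherwise, each special table is always sent to an allowed label, and no ordinary table is sent to a label.

For each $j$, the algorithm $B$ uses at least $k+1$ labels $(j,a)$. If not, $k$ of them would be unused, and some anchor is allowed only those. So at least $t(k+1)$ labels are used. One of them is produced by $f$ pairs (table, seed), where by (1)
$$1\le f\le\frac{R\cdot2tqu(2b+1)}{t(k+1)}\le qt.$$

Among these pairs, choose $\lceil f/q\rceil\le t$ whose tables have one color $i$. If $t\ge2$, the marks of the chosen fillers lie in some $t$-set $U$, and $(i,U)$ is sensitive in all the chosen tables. If $t=1$, only one pair was chosen, and we take any sensitive individual of its table. In both cases the credibility is at least $\lceil f/q\rceil/f\ge1/q$. □

PROOF OF THEOREM 1. (a) Apply Lemma 1 with
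$$q=\lfloor m/c\rfloor,\quad b=\lceil m/q\rceil,\quad u=\lceil h/m\rceil,\quad t=\max\Big\{1,\Big\lfloor\frac{\ln s}{\ln(2eb)}\Big\rfloor\Big\},$$
and the largest $k$ with $\binom{2k}k\le2qu$.

We have $q\ge m/(2c)$, so $b\le2c+1$. This gives $2b+1\le6c$ and $2eb\le c^5$. Hence
$$t\ge\frac14\Big(1+\frac{\ln s}{5\ln c}\Big)\ge\frac{\ln(cs)}{20\ln c}.$$
By the maximality of $k$,
$$4^{k+1}\ge2\binom{2k+2}{k+1}>4qu\ge2h/c\ge\sqrt h,$$
so $k+1\ge(\ln h)/3$.

Since $u\le2h/m$, the left side of (1) is at most $24cRh/m$. The right side is at least $\ln h\,\ln(cs)/(60\ln c)$. So (1) holds when $R\le\rho/1440$, and the credibility is at least $1/q\ge c/m$.

(b) Apply Lemma 1 with $h=b=m$, $q=u=k=1$ and $t=(2m+1)R$. □

PROOF OF LEMMA 3. The entries of $M$ lie in $[0,1]$, and each column sums to $h'$. For $p_y=KW'_y/h'$, every entry of $Mp$ equals $K$. Add a zero column with a dummy coordinate to make the sum of $p$ an integer. Lemma 2, with one block and $\Delta=2h'$, gives
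$$(1-\delta)K\le d_x\le(1+\delta)K\quad\text{for all }x.$$

In Step 2, the coordinates are the pairs $(x,Z)$, with one block for each $x$. Each block sums to $R$ by the definition of $d_x$. The matrix has two kinds of row.

- For a cell $Z$ and a link $\ell$, a row has entry 1 at each $(x,Z)$ with $\ell$ true in $x$. The sum of $M_{xy}$ over these $x$ is at most $h'/m'$, so the value of the row at $p$ is at most $\Lambda$.
- For a cell $Z$, a row has entry $1/m'$ at every $(x,Z)$. Its value at $p$ lies between $\frac{1-\delta}{1+\delta}\Lambda\ge(1-2\delta)\Lambda$ and $\Lambda$.

All other entries are zero, so each column sums to at most $s+1\le2s$. By Lemma 2, rounding changes each row by at most $\delta\Lambda$. This gives the bounds on the cells.

Given Step 1, the expected value of $B(y\mid x)$ is $z_yM_{xy}/d_x$. Since $\mathbb E[z_y]M_{xy}=KA'(y\mid x)$, we obtain
$$\frac{A'(y\mid x)}{1+\delta}\le\mathbb E\,B(y\mid x)\le\frac{A'(y\mid x)}{1-\delta},$$
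which implies the last claim. □

PROOF OF LEMMA 4. Suppose $A$ lies outside the convex hull of $\mathcal B$. By separation, there is a function $\varphi(x,y)$ with $\langle\varphi,B\rangle>\langle\varphi,A\rangle$ for all $B\in\mathcal B$, where $\langle\varphi,B\rangle=\sum_{x,y}\varphi(x,y)B(y\mid x)$.

Subtracting a function of $x$ from $\varphi$ shifts both sides equally. So we may assume that, for each $x$, zero is a median of $\varphi(x,\cdot)$ under $A(\cdot\mid x)$.

Let $\sigma(x,y)$ be the sign of $\varphi(x,y)$ where this is nonzero. Because zero is a median, we can choose the remaining values of $\sigma$ in $[-1,1]$ so that $\sum_yA(y\mid x)\sigma(x,y)=0$ for every $x$. Then
$$A'(y\mid x)=A(y\mid x)\big(1-4\delta\sigma(x,y)\big)$$
is an algorithm with $|A'-A|\le4\delta A$. It satisfies $\langle\varphi,A'\rangle=\langle\varphi,A\rangle-4\delta\langle|\varphi|,A\rangle$.

The mixture $\bar B$ given for $A'$ has $|\bar B-A'|\le2\delta A'\le4\delta A$. Therefore
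$$\langle\varphi,\bar B\rangle\le\langle\varphi,A'\rangle+4\delta\langle|\varphi|,A\rangle=\langle\varphi,A\rangle.$$
This contradicts the choice of $\varphi$. □

PROOF OF THEOREM 2. Put $\delta=\varepsilon/20$ and $\kappa=(1+4\delta)/(1-4\delta)\le3/2$. Let $\mathcal B$ be the finite set of $R$-seed algorithms, using releases of $A$, that have credibility at most $(1+\varepsilon)/m$.

Any $A'$ with $|A'-A|\le4\delta A$ has posteriors at most $\kappa$ times those of $A$. We may thus run CELLS on it with $m'=m/\kappa$ and $h'=h/\kappa$. The hypothesis of Lemma 3 holds if
$$R\ge C_0^2\delta^{-4}\frac mh\ln\frac{2h}\delta\ln\frac{2s}\delta.$$
This follows from our assumption for a suitable $C_1$.

In each cell, a link is then true in a fraction of the pairs that is at most
$$\frac{(1+\delta)(1+4\delta)}{(1-3\delta)(1-4\delta)}\cdot\frac1m\le\frac{1+20\delta}m.$$
The inequality holds because the first factor is convex in $\delta$, equals 1 at $\delta=0$, and is below 2 at $\delta=1/20$.

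The pairs producing a release form a disjoint union of cells, so the same bound holds for the release. Hence CELLS always returns a member of $\mathcal B$. Lemmas 3 and 4 complete the proof. □

PROOF OF THEOREM 3. For $c<500$, use Theorem 2 with $\varepsilon=1/2$. Its requirement on $R$ is then at most a constant times $\rho$.

Assume now that $500\le c\le\sqrt m$. Take $\delta=1/20$, $m'=2m/3$, $h'=2h/3$, and any $A'$ with $|A'-A|\le4\delta A$. Let
$$Q=\lceil c^2\rceil,\qquad \lambda=\frac{Rh}{(1-\delta)Km}.$$
Since $K=O(\ln h)$, choosing $C_2$ large ensures that
$$m\lambda\ge\lambda c\ln c\ge C\ln(cs)\tag{2}$$
for any prescribed absolute constant $C$.

Run CELLS on $A'$ with $RQ$ seeds. Then $\Lambda=Q\lambda\ge C\ln(cs)$, so Lemma 3 applies when $C$ is large. In the resulting algorithm $B$, each cell has between $mQ\lambda/2$ and $mQ\lambda$ pairs. Each link is true in at most $2Q\lambda$ of them.

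We show that every such $B$ is a mixture of $R$-seed algorithms of credibility below $c/m$. The theorem then follows from Lemmas 3 and 4.

Identify the seeds of $B$ with $[R]\times\mathbb Z_Q$. Choose independent uniform shifts $\theta_{xr}\in\mathbb Z_Q$. For $v\in\mathbb Z_Q$, define
$$B_v(x,r)=B\big(x,(r,v+\theta_{xr})\big).$$
Whatever the shifts, $B$ is the uniform mixture of the $B_v$.

Fix $v$ and any set of pairs of $B$. The number of them used by $B_v$ is a sum of independent indicator variables, one for each $(x,r)$. Its mean is the size of the set divided by $Q$. For each cell and each $v$, we define the following bad events and bound them by Chernoff's inequalities.

- *$B_v$ uses fewer than $m\lambda/4$ pairs of the cell.* This has probability at most $e^{-m\lambda/16}$ and depends on at most $mQ\lambda$ shifts. Give it weight $e^{-m\lambda/32}$.
- *For a given link, $B_v$ uses at least $c\lambda/4$ pairs of the cell in which the link is true.* This has probability at most $(8e/c)^{c\lambda/4}\le c^{-c\lambda/8}$ and depends on at most $2Q\lambda$ shifts. Give it weight $c^{-c\lambda/16}$. We omit links that are true in no pair of the cell.

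With $\beta=1/(32Q)$, both kinds satisfy $\Pr[E]\le w_Ee^{-\beta n_E}$. A shift affects at most $Q$ cells. It therefore affects at most $Q^2$ events of the first kind and $Q^2s$ of the second. By (2), their total weight is at most $2Q^2s\,(cs)^{-C/32}$. Since $Q\le2c^2$, this is at most $\beta/2$ when $C\ge512$.

By Lemma 5, some choice of shifts avoids all bad events. For this choice, each link is true in less than a $c/m$ fraction of the pairs that any $B_v$ uses from any cell. Every $B_v$ thus has credibility below $c/m$. □

PROOF OF COROLLARY 1. The upper bound is Theorem 3. For the lower bound, note that a member of positive weight in a mixture equal to $A$ publishes on each table only releases that $A$ can publish there. It is therefore 1-competitive with $A$, and Theorem 1(a) applies. □

PROOF OF COROLLARY 2. Take $h=m$, so that
$$\rho=\frac{\ln m}c\Big(1+\frac{\ln s}{\ln c}\Big).$$
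With $L=\ln(ms)$, we have $L/\ln L\le c^*\le2L^2$. Fix a constant $a>0$ and let $c=ac^*$. For large $m$, we have $2\le c\le\sqrt m$ and $\frac12\ln L\le\ln c\le3\ln L$. Hence $1/(3a)\le\rho\le2/a$.

Apply Theorem 3 with $R=1$ and $a=2C_2$ for the first claim. Apply Theorem 1(a) with $R=1$ and $a=1/4320$ for the second. □

PROOF OF THEOREM 4. Given a release, the posterior is uniform on the tables consistent with it. Thus $A$ is $m$-confidential. We claim that there are at least $m^{s/2}$ such tables.

Consider a group of size $g$ that contains a sensitive tuple. Then $g\ge m$, and each sensitive value set occurs at most $\lfloor g/m\rfloor$ times. Sort the values by sensitive value set and deal them cyclically into $\lfloor g/m\rfloor$ parts. Each part has size $g_i\ge m$, and its $j_i$ sensitive values are distinct.

Assign to each part a fixed set of $g_i$ individuals of the group. The number of arrangements within the part is at least
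$$\frac{g_i!}{(g_i-j_i)!}\ge(g_i!)^{j_i/g_i}\ge g_i^{j_i/2}\ge m^{j_i/2}.$$
Multiplying over all parts and groups proves the claim.

Apply Theorem 2 with $h=m^{s/2}$ and $\varepsilon=m^{-s/10}$. For $s\ge30$, its requirement on $R$ is at most
$$C_1m^{1-s/10}(2s\ln m)^2\le4C_1s^2\,2^{3-s/10}.$$
This is at most 1 once $s$ exceeds an absolute constant, so we may take $R=1$. □

PROOF OF THEOREM 5. Suppose a deterministic $m$-confidential algorithm publishes only releases of PAD. Let a release come from $f$ tables, and fix one of its groups of size $m$. Each of the $f$ tables has exactly one sensitive individual in this group. No individual is sensitive in more than $f/m$ of them, so each is sensitive in exactly $f/m$. Hence $m$ divides $f$. Summing over releases shows that $m$ divides $\binom ns$.

For the converse, we use the theorem of Baranyai [1975]. It states that for any positive integers summing to $\binom ns$, the $s$-subsets of $[n]$ can be partitioned into families of those sizes so that, within each family, the numbers of sets containing any two points differ by at most one.

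Take all sizes equal to $m$. Since $ms\le n$, the sets in each family are pairwise disjoint. For a given family, let the $i$th group consist of the $i$th smallest element of each of its $m$ sets. Publish these $s$ groups on each table of the family. Every individual is sensitive in at most one of the $m$ tables, so this deterministic algorithm is $m$-confidential. The bound persists if several families yield the same release.

Finally, relabel the individuals by a uniformly random public permutation, run this algorithm, and undo the relabeling. On a table $x$, the resulting distribution is invariant under the permutations that preserve $x$. These act transitively on the releases of PAD for $x$. The distribution is therefore uniform on those releases, and the mixture equals PAD. □
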